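\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Averaging algorithms with dimension-free rates for sectorial variational inequalities in arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mixed variational inequalities on a compact convex set of diameter $D$ in $\R^m$, equipped with an arbitrary norm. The operator is $L$-Lipschitz and need not have a potential, but the numerical ranges of its Jacobians lie in a sector of known half-angle $\theta\in(0,\pi/2)$. We give two algorithms, neither of which uses $L$. The first is fictitious play with Ces\`aro means of order $1-\theta/\pi$. It needs no projections, and its dual gap after $N$ steps is at most $(\pi/\theta)LD^2N^{-(1-2\theta/\pi)}$. The second has adaptive stepsizes and uses a $q$-uniformly convex function with values in $[0,H]$, $q\ge2$. Its dual gap is $O(LH^{2/q}(\ln N/N)^{1-2\theta/\pi+2/q})$. In the worst case over dimensions and norms, no deterministic method improves either exponent. For merely monotone operators, no deterministic method has any rate in terms of $L$, $D$ and $N$ alone. For $p$-cyclically monotone operators with $p\ge3$, the best such rate is $LD^2N^{-(1-2/p)}$.
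\end{abstract}

\section{Introduction}

We consider the \emph{variational inequality problem}
\[
\text{Find } x^*\in C \text{ such that } \ip{F(x^*)}{x-x^*}+g(x)-g(x^*)\ge0,\quad\forall x\in C, \tag{VIP}
\]
where $g$ is a proper convex lower semicontinuous function on $\R^m$ with compact domain $C$, and $F:C\to\R^m$. It contains the classical variational inequality, the minimization of $f+g$ (take $F=\nabla f$) and convex--concave saddle point problems. We fix an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $D$ for the diameter of $C$ and $L$ for a Lipschitz constant of $F$ in these norms. Accuracy is measured by the \emph{dual gap}
\[
\Gap(x)=\max_{u\in C}\{\ip{F(u)}{x-u}+g(x)-g(u)\}.
\]
For continuous monotone $F$, it vanishes exactly at the solutions of (VIP).

When $F$ is the gradient of a convex function, the Frank--Wolfe method has error $O(LD^2/N)$ in every norm and dimension \cite{FW,Jaggi}. If $C$ carries a $q$-uniformly convex function, the rate improves to $N^{-(1+2/q)}$ \cite{NN,GN}. When $F$ is only monotone, the extragradient methods of \cite{Nem04,Nes07} have rate $1/N$, with a constant that depends on the geometry of $C$. Hammond \cite{Ham} proposed the Frank--Wolfe iteration for operators without a potential, under the name \emph{generalized fictitious play}. The rates that we know for such projection-free methods use further structure. This is either strong convexity--concavity together with conditions on the set or the solution \cite{GJL}, or an auxiliary proximal setup \cite{JN}.

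Less is known between these two classes. One can accelerate when $F$ is split into a gradient and a monotone part that are evaluated separately \cite{CLO,LRY}. Information on the spectrum gives faster methods for linear equations \cite{Nev}, and locally near a solution of a nonlinear equation \cite{Az}.

Our starting point is the paper of Hieu, Cho and Xiao \cite{HCX}. They equip the golden ratio algorithm of Malitsky \cite{Mal} with two stepsize rules that avoid the Lipschitz constant, one prescribed in advance and one adaptive. See \cite{OTL,STV} for recent adaptive rules in Euclidean and Hilbert spaces. The authors of \cite{HCX} attribute the better rates of optimization methods to the potential, and they propose Banach spaces as a direction for further work. These two remarks suggest a question: \emph{how much of a potential is needed for a rate that holds in every normed space, and what is the best such rate?}

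In this paper we answer this question in terms of an angle. Suppose that the numerical ranges of the Jacobians of $F$ lie in the sector $|\arg z|\le\theta$. The angle is $0$ for gradients of convex functions, at most $\pi/p$ for $p$-cyclically monotone operators, and at most $\pi/2$ for monotone operators. It does not depend on the norm. For Lipschitz $F$ and a known $\theta\in(0,\pi/2)$, we prove the following.
\begin{itemize}
\item A projection-free method with prescribed weights has gap at most $(\pi/\theta)LD^2N^{-(1-2\theta/\pi)}$ (Theorem \ref{th1}).
\item Given a $q$-uniformly convex function $h:C\to[0,H]$, a method with adaptive stepsizes has gap $O(LH^{2/q}(\ln N/N)^{1-2\theta/\pi+2/q})$ (Theorem \ref{th2}).
\item Both exponents are optimal for deterministic methods, in the worst case over dimensions and norms. For $\theta=\pi/2$, no such method has a rate depending only on $L$, $D$ and $N$ (Theorem \ref{th3}).
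\end{itemize}
Thus every angle below $\pi/2$ gives a rate in all norms, and monotonicity alone does not. To our knowledge, these are the first rates of this kind for nonlinear operators without a potential. Our hypothesis is stronger than monotonicity, so the pseudomonotone operators of \cite{HCX} are not covered.

The proofs replace the potential by an inequality along trajectories. It is a multiplier inequality in the sense of Zames and Falb \cite{ZF}, a tool brought to optimization in \cite{LRP}. We derive it from the harmonic extension description of the half-Laplacian \cite{CS}. The second algorithm also uses Spitzer's factorization \cite{Sp}, dual extrapolation \cite{Nes07} and the stepsize rule of \cite{dR,OP}. It follows the pattern of Cutkosky's online-to-batch conversion for convex functions \cite{Cut}. The lower bound combines a resisting oracle \cite{Nem92} with a vertex argument as in \cite{BF}.

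Section \ref{s2} treats the algorithm with prescribed weights. Section \ref{s3} treats the adaptive algorithm and proves the lower bound. Section \ref{s4} gives examples.

\section{An averaging algorithm with prescribed weights}\label{s2}

Unless stated otherwise, $0<\theta<\pi/2$. We put
\[
b=\theta/\pi\in(0,\tfrac12),\qquad a=1-b,\qquad \beta=a-b=1-2\theta/\pi .
\]

\begin{algorithm}[Fictitious play with Ces\`aro means]\label{alg1}\ \\
\textbf{Initialization:} Take any $x_0\in C$.\\
\textbf{Iterative Steps:} For $n=1,2,\dots$, compute
\[
v_n\in\argmin_{v\in C}\{\ip{F(x_{n-1})}{v}+g(v)\},\qquad
x_n=\sum_{k=1}^n\frac{(n-k+1)^a-(n-k)^a}{n^a}\,v_k .
\]
The output after $N$ steps is $\bar v_N=(v_1+\dots+v_N)/N$.
\end{algorithm}

For $a=1$ this would be the method of \cite{Ham}. We impose two conditions on $F$.

\medskip
(LC) There is $L>0$ such that $\|F(x)-F(y)\|_*\le L\|x-y\|$ for all $x,y\in C$.

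\smallskip
(SC) $F$ is \emph{$\theta$-sectorial}: for almost every $x\in C$, the Jacobian $A=F'(x)$ satisfies
\[
\cos\theta\,\bigl|\ip{Ad}{d'}-\ip{Ad'}{d}\bigr|\le\sin\theta\,\bigl(\ip{Ad}{d}+\ip{Ad'}{d'}\bigr)
\]
for all directions $d,d'$ parallel to $C$.
\medskip

Derivatives and null sets refer to the affine hull of $C$.

\begin{remark}\label{rem1}
With $w=d+id'$, the inequality says that $w^*Aw$ lies in the closed sector $|\arg z|\le\theta$. Taking $d'=0$ shows that $F$ is monotone. For $\theta=\pi/2$, (SC) is equivalent to monotonicity.

Recall that $F$ is \emph{$p$-cyclically monotone} if $\sum_{j=1}^p\ip{F(y_j)}{y_j-y_{j+1}}\ge0$ whenever $y_{p+1}=y_1$. This property passes to difference quotients, and hence to Jacobians. By a theorem of Asplund \cite{Asp}, a matrix is $p$-cyclically monotone if and only if it is $\pi/p$-sectorial. So a Lipschitz $p$-cyclically monotone operator satisfies (SC) with $\theta=\pi/p$.
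\end{remark}

We call a pair $(K,B)$ \emph{admissible} if $K$ is a closed convex subset of a Euclidean space, with nonempty interior and $0\in K$, and $B$ is a Lipschitz $\theta$-sectorial operator on $K$ with $B(0)=0$. The pair is \emph{smooth} if $B$ is the restriction of a $C^\infty$ map. For $u\in C$, we get an admissible pair
\begin{equation}\label{pair}
K=C-u,\qquad B=F(u+\cdot)-F(u)
\end{equation}
by working in the span of $K$ and projecting $B$ orthogonally onto it.

For $0<c<1$ and $\phi\in C_c^\infty(\R)$, let
\[
\partial^c\phi(t)=-\frac1{\Gamma(1-c)}\int_t^\infty(r-t)^{-c}\phi'(r)\,dr .
\]
With the convention $\hat\phi(\omega)=\int e^{-i\omega t}\phi(t)\,dt$, this operator has symbol $(-i\omega)^c$.

We need three lemmas. The first takes the place of the chain rule for a potential.

\begin{lemma}\label{half}
Let $(K,B)$ be a smooth admissible pair, $\xi\in C_c^\infty(\R;K)$ and $f=B\circ\xi$. Then
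\[
\int_T^\infty\ip{\partial^af}{\partial^b\xi}\,dt\ge0,\qquad\forall T\in\R .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $M_0$ be the operator with symbol
\[
(i\omega)^a(-i\omega)^b=|\omega|\sin\theta+i\omega\cos\theta .
\]
We claim that
\begin{equation}\label{line}
\int_\R\ip{B\circ\zeta}{M_0\zeta}\,dt\ge0\quad\text{for all $K$-valued }\zeta\in H^{1/2}(\R),
\end{equation}
where the integral denotes the duality between $H^{1/2}$ and $H^{-1/2}$.

First let $\zeta\in C_c^\infty$, and let $U(t,r)$, $r\ge0$, be its Poisson extension. It takes values in $K$. Put $V=B\circ U$. By (SC) with $d=U_t$ and $d'=U_r$,
\[
\sin\theta\,(\ip{V_t}{U_t}+\ip{V_r}{U_r})+\cos\theta\,(\ip{V_t}{U_r}-\ip{V_r}{U_t})\ge0 .
\]
Since $U$ is harmonic, the left side equals
\[
\partial_t\ip{V}{U_t\sin\theta+U_r\cos\theta}+\partial_r\ip{V}{U_r\sin\theta-U_t\cos\theta}.
\]
At distance $\varrho$ from the origin, $V=O(\varrho^{-1})$ and $\nabla U=O(\varrho^{-2})$. Integration over the half-plane therefore gives
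\[
\int_\R\ip{B\circ\zeta}{U_t\cos\theta-U_r\sin\theta}\big|_{r=0}\,dt\ge0 .
\]
This is \eqref{line}, because $-U_r(\cdot,0)$ has Fourier transform $|\omega|\hat\zeta$.

For general $\zeta$, cutting off and mollifying gives $\zeta_j\in C_c^\infty(\R;K)$ with $\zeta_j\to\zeta$ in $H^{1/2}$. Since $B$ is Lipschitz, $B\circ\zeta_j$ is bounded in $H^{1/2}$ and tends to $B\circ\zeta$ in $L^2$. Hence it converges weakly in $H^{1/2}$, and \eqref{line} follows.

\emph{Step 2.} The function $G=1_{(T,\infty)}\partial^b\xi$ has compact support and bounded variation. Define
\[
\zeta(t)=\frac1{\Gamma(b)}\int_t^\infty(r-t)^{b-1}G(r)\,dr .
\]
Then $\hat\zeta=(-i\omega)^{-b}\hat G$ and $\hat G=O((1+|\omega|)^{-1})$. As $0<b<1/2$, we have $\zeta\in H^{1/2}$. Also $\zeta=\xi$ on $[T,\infty)$.

Let $t<T$. We write
\[
\Gamma(1-b)\,\partial^b\xi(r)=-\frac d{dr}\int_r^\infty(y-r)^{-b}\xi(y)\,dy,
\]
integrate by parts, and use
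\[
(1-b)\int_T^y(r-t)^{b-2}(y-r)^{-b}\,dr=\frac1{y-t}\Bigl(\frac{y-T}{T-t}\Bigr)^{1-b}.
\]
The result is
\[
\zeta(t)=\frac{\sin\pi b}{\pi}\int_T^\infty\Bigl(\frac{T-t}{y-T}\Bigr)^b\frac{\xi(y)}{y-t}\,dy .
\]
This kernel is a probability density. Thus $\zeta$ takes values in $K$, and \eqref{line} applies.

The Fourier transform of $M_0\zeta$ is $(i\omega)^a\hat G$. Hence
\[
M_0\zeta(t)=\frac1{\Gamma(1-a)}\int(t-r)_+^{-a}\,dG(r).
\]
This function vanishes for $t<T$. It is integrable, being locally integrable and $O(t^{-1-a})$ at infinity. Since $B\circ\zeta$ is bounded, the pairing in \eqref{line} is an ordinary integral over $[T,\infty)$, where $B\circ\zeta=f$. By Parseval's identity,
\[
0\le\int_\R\ip{f}{M_0\zeta}\,dt=\int_\R\ip{\partial^af}{G}\,dt . \qedhere
\]
\end{proof}

For $\nu>0$, let $L^2_\nu$ be the Hilbert space with inner product $(f,\xi)_\nu=\int_\R e^{2\nu t}\ip f\xi\,dt$. Let $H^1_\nu$ consist of the $\xi\in L^2_\nu$ with $\xi'\in L^2_\nu$.

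\begin{lemma}\label{approx}
Let $M:H^1_\nu\to L^2_\nu$ be a bounded linear operator acting componentwise. Suppose that $(B\circ\xi,M\xi)_\nu\ge0$ for all smooth admissible pairs and all $\xi\in C_c^\infty(\R;K)$. Then the same inequality holds for all admissible pairs and all $K$-valued $\xi\in H^1_\nu$.
\end{lemma}

\begin{proof}
Take a smooth probability density $\psi$ with compact support in the interior of $K$. Put
\[
B_\varepsilon(x)=\int\bigl[B((1-\varepsilon)x+\varepsilon y)-B(\varepsilon y)\bigr]\psi(y)\,dy .
\]
The inequality in (SC) survives averaging, so $(K,B_\varepsilon)$ is smooth and admissible. The maps $B_\varepsilon$ are uniformly Lipschitz and tend to $B$ pointwise. Hence $B_\varepsilon\circ\xi\to B\circ\xi$ in $L^2_\nu$. This removes the smoothness of $B$. Finally, cutting off and mollifying approximates $\xi$ in $H^1_\nu$ by $K$-valued test functions, and composition with $B$ is continuous on $L^2_\nu$.
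\end{proof}

\begin{lemma}\label{ces}
Assume {\rm(LC)} and {\rm(SC)}. Let $v_1,\dots,v_N,u\in C$ be arbitrary, and set $v_{N+1}=u$. Put $v(t)=v_k$ on $(k-1,k]$ and
\begin{equation}\label{xt}
x(t)=at^{-a}\int_0^t(t-r)^{a-1}v(r)\,dr,\qquad0<t\le N .
\end{equation}
Then
\[
\sum_{k=1}^N\int_0^k\Bigl(\frac t{k-t}\Bigr)^b\ip{F(x(t))-F(u)}{v_k-v_{k+1}}\,dt\ge0 .
\]
\end{lemma}

\begin{proof}
We use the Mellin transform $\tilde\phi(s)=\int_0^\infty t^{s-1}\phi(t)\,dt$ on the line $s=\frac12+i\omega$. For $k>0$ and $0<c<1$, the beta integral shows that
\begin{equation}\label{beta}
\frac{1_{(0,k)}(t)}{\Gamma(1-c)}\Bigl(\frac t{k-t}\Bigr)^c\quad\text{has transform}\quad\frac{\Gamma(s+c)}{\Gamma(s)}\cdot\frac{k^s}s .
\end{equation}
Here $k^s/s$ is the transform of $1_{(0,k)}$. By superposition, $t^c\partial^c\phi$ has transform $\Gamma(s+c)\tilde\phi(s)/\Gamma(s)$ for $\phi\in C_c^\infty(0,\infty)$.

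Let $(K,B)$ be smooth and admissible, $\xi\in C_c^\infty((0,\infty);K)$ and $f=B\circ\xi$. Integrate Lemma \ref{half} over $T>0$. Since $a+b=1$, Parseval's identity gives
\begin{equation}\label{mel}
0\le\int_0^\infty\ip{t^a\partial^af}{t^b\partial^b\xi}\,dt=\int_0^\infty\ip f{M\xi}\,dt,
\end{equation}
where $M$ multiplies the Mellin transform by
\[
\frac{\Gamma(1+a-s)}{\Gamma(1-s)}\cdot\frac{\Gamma(s+b)}{\Gamma(s)}=O(|s|).
\]
The substitution $t=e^y$ identifies $L^2(0,\infty)$ with $L^2_{1/2}$. By Lemma \ref{approx}, the last integral in \eqref{mel} is nonnegative for every admissible pair and every $K$-valued $\xi$ with $s\tilde\xi(s)\in L^2(d\omega)$.

Now take the pair \eqref{pair} and
\[
\eta=\sum_{k=1}^N(v_k-v_{k+1})1_{(0,k]},\qquad \xi(t)=at^{-a}\int_0^t(t-r)^{a-1}\eta(r)\,dr .
\]
The function $\eta$ equals $v-u$ on $(0,N]$ and $0$ afterwards. So $\xi$ is $K$-valued, and $\xi=x-u$ on $(0,N]$. Moreover,
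\[
\tilde\xi(s)=\frac{\Gamma(1+a)\Gamma(1-s)}{\Gamma(1+a-s)}\,\tilde\eta(s)=O(|s|^{-1-a}).
\]
Thus $s\tilde\xi\in L^2(d\omega)$, because $a>1/2$. The transform of $M\xi$ is $\Gamma(1+a)\Gamma(s+b)\tilde\eta(s)/\Gamma(s)$. By \eqref{beta},
\[
M\xi(t)=\frac{\Gamma(1+a)}{\Gamma(1-b)}\sum_{k=1}^N1_{(0,k)}(t)\Bigl(\frac t{k-t}\Bigr)^b(v_k-v_{k+1}).
\]
Inserting this in $\int\ip{B\circ\xi}{M\xi}\,dt\ge0$ proves the lemma.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th1}
Let $0<\theta<\pi/2$, and assume {\rm(LC)} and {\rm(SC)}. For every $N\ge1$, the output of Algorithm \ref{alg1} satisfies
\[
\Gap(\bar v_N)\le\frac\pi\theta\cdot\frac{LD^2}{N^{1-2\theta/\pi}} .
\]
\end{theorem}

\begin{proof}
Fix $u\in C$ and use the notation of Lemma \ref{ces}; in particular, $v_{N+1}$ stands for $u$. Note that $x(n)=x_n$ for $1\le n\le N$.

Let $t\in(n-1,n)$ with $n\ge2$. On $(0,n-1)$, the probability density in \eqref{xt} at time $t$ is no larger than the density at time $n-1$. The total variation distance between the two is therefore the mass of $(n-1,t)$, which is at most $t^{-a}$. Hence
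\[
\|x(t)-x_{n-1}\|\le Dt^{-a}.
\]
This also holds for $n=1$, since then $t<1$. By (LC) and the definition of $v_n$,
\begin{equation}\label{br}
\ip{F(x(t))}{v_n-y}+g(v_n)-g(y)\le LD^2t^{-a},\qquad\forall y\in C .
\end{equation}

We have $\int_0^k(t/(k-t))^b\,dt=k\theta/\sin\theta$ and $\sum_{k=1}^Nk(v_k-v_{k+1})=N(\bar v_N-u)$. The same summation applies to the numbers $g(v_k)$. Convexity of $g$ and Lemma \ref{ces} now give
\begin{multline}\label{main}
\frac{N\theta}{\sin\theta}\bigl[\ip{F(u)}{\bar v_N-u}+g(\bar v_N)-g(u)\bigr]\\
\le\sum_{k=1}^N\int_0^k\Bigl(\frac t{k-t}\Bigr)^b\bigl[\ip{F(x(t))}{v_k-v_{k+1}}+g(v_k)-g(v_{k+1})\bigr]dt .
\end{multline}
For $t\in(n-1,n)$, put $d_N=(N-t)^{-b}$ and $d_k=(k-t)^{-b}-(k+1-t)^{-b}$ for $n\le k<N$. These numbers are positive and sum to $(n-t)^{-b}$. By Abel summation and \eqref{br}, the total integrand in \eqref{main} at time $t$ is
\[
t^b\sum_{k=n}^Nd_k\bigl[\ip{F(x(t))}{v_n-v_{k+1}}+g(v_n)-g(v_{k+1})\bigr]\le LD^2\,t^{-\beta}(n-t)^{-b}.
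\]
On $(n-1,n)$, the factor $t^{-\beta}$ decreases, while $(n-t)^{-b}$ increases and has integral $1/a$. By Chebyshev's integral inequality, the right side of \eqref{main} is at most
\[
\frac{LD^2}a\int_0^Nt^{-\beta}\,dt=\frac{LD^2N^{1-\beta}}{2ab}\le\frac{LD^2N^{1-\beta}}b .
\]
Since $\theta\ge\sin\theta$ and $u$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
For a Lipschitz $p$-cyclically monotone operator with $p\ge3$, we obtain
\[
\Gap(\bar v_N)\le p\,LD^2N^{-(1-2/p)} .
\]
Lemma \ref{ces} was applied only on the polytope spanned by $v_1,\dots,v_N,u$. So this bound also holds on a bounded convex subset of any real Banach space, provided that the minimizers in Algorithm \ref{alg1} exist.
\end{remark}

\section{An averaging algorithm with adaptive stepsizes}\label{s3}

Algorithm \ref{alg1} makes no use of the geometry of $C$. We now suppose that we are given a continuous function $h:C\to[0,H]$, $H>0$, with the following property.

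\medskip
(UC) There is $q\in[2,\infty)$ such that, for all $x,y\in C$ and $t\in[0,1]$,
\[
h(tx+(1-t)y)\le th(x)+(1-t)h(y)-t(1-t)\|x-y\|^q .
\]

The algorithm averages the points with one sequence of weights and the operator values with another. Both depend only on $\theta$ and a parameter $\nu>0$. For $\omega\in\R$, put $s=\nu+i\omega$ and
\[
M(\omega)=s^a\bar s^{\,b},\qquad Q=\frac M{1+M},\qquad
S(\omega)=|1-e^{\nu-i\omega}|^2\sum_{j\in\mathbb Z}\frac{Q(\omega+2\pi j)}{\nu^2+(\omega+2\pi j)^2}.
\]
We have $|M|=|s|$ and $\arg M=\beta\arg s$, so $\operatorname{Re}Q>0$ and $|Q|\le\min\{1,|s|\}$. Thus $S$ is continuous and $2\pi$-periodic, with $\operatorname{Re}S>0$ and $S(-\omega)=\overline{S(\omega)}$. Let
\[
c_n=-\frac1{2\pi}\int_{-\pi}^\pi e^{in\omega}\log S(\omega)\,d\omega ,
\]
and define the weights by
\[
\sum_{j\ge0}P_jz^j=\exp\sum_{n\ge1}c_ne^{-\nu n}(z^n-1),\qquad
\sum_{j\ge0}R_jz^j=\exp\sum_{n\ge1}c_{-n}e^{-\nu n}(1-z^n).
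\]
Then $\sum_jP_j=\sum_jR_j=1$. Lemma \ref{disc} below shows that $P_j\ge0$, so $F$ is evaluated only in $C$. All minima below are over $C$.

\begin{algorithm}[Averaging algorithm with adaptive stepsizes]\label{alg2}\ \\
\textbf{Initialization:} Fix $N\ge3$, and put $\nu=(\ln N)/N$, $w_k=e^{2\nu k}$ and $\tau_1=0$. Take any $x'\in C$ and $x_0\in\argmin\{\ip{F(x')}\cdot+g\}$. For $k\le0$, put $v_k=x_k=x_0$ and $\ell_k=F(x_0)$. Write
\[
\Phi_n=\sum_{k\le n}w_k(\ip{\ell_k}\cdot+g).
\]
\textbf{Iterative Steps:} For $n=1,\dots,N$, put $\bar x_n=\sum_{j\ge1}P_jv_{n-j}$ and $\bar\ell_n=\sum_{j\ge1}R_jF(x_{n-j})$. Compute
\begin{gather*}
z_n\in\argmin\{\Phi_{n-1}+\tau_nh\},\qquad \ell'_n=\bar\ell_n+R_0F(\bar x_n+P_0z_n),\\
v_n\in\argmin\{\Phi_{n-1}+\tau_nh+w_n(\ip{\ell'_n}\cdot+g)\},\\
x_n=\bar x_n+P_0v_n,\qquad\ell_n=\bar\ell_n+R_0F(x_n).
\end{gather*}
Update the inverse stepsize by $\tau_{n+1}=\tau_n+\max\{\delta_n,0\}/H$, where
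\[
\delta_n=\min(\Phi_{n-1}+\tau_nh)+w_n\bigl(\ip{\ell_n}{v_n}+g(v_n)\bigr)-\min(\Phi_n+\tau_nh).
\]
The output is $\hat v=W^{-1}\sum_{k\le N}w_kv_k$, where $W=\sum_{k\le N}w_k$.
\end{algorithm}

The infinite sums are explicit because their terms with $k\le0$ involve only $x_0$. The algorithm evaluates $F$ at most $2N+2$ times. It uses neither $L$, nor $q$, nor the norm.

\subsection{The convergence rate of Algorithm \ref{alg2}}

The following lemma is a discrete counterpart of Lemma \ref{ces}.

\begin{lemma}\label{disc}
We have $P_j\ge0$ for all $j$, and $0<P_0R_0\le e^8(2\nu)^\beta$. Assume {\rm(LC)} and {\rm(SC)}. For arbitrary $u\in C$ and $v_k\in C$, $k\le N$, put $x_k=\sum_jP_jv_{k-j}$ and $\ell_k=\sum_jR_jF(x_{k-j})$. Then
\begin{equation}\label{hard}
\sum_{k\le N}e^{2\nu k}\ip{\ell_k-F(u)}{v_k-u}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: an inequality for functions.} We use the transform $\xi\mapsto\int e^{(\nu-i\omega)t}\xi(t)\,dt$ on $L^2_\nu$ and identify operators with their symbols. The symbol of $\partial^c$ is $\bar s^{\,c}$. Integrate Lemma \ref{half} against $e^{2\nu T}dT$, and apply Parseval's identity and Lemma \ref{approx}. This gives
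\begin{equation}\label{exp}
(B\circ\zeta,M\zeta)_\nu\ge0
\end{equation}
for all admissible pairs and all $K$-valued $\zeta\in H^1_\nu$.

Let $\xi\in L^2_\nu$ be $K$-valued, and put $\zeta=(1+M)^{-1}\xi\in H^1_\nu$. Then $Q\xi=\xi-\zeta=M\zeta$. We check that $\zeta$ is $K$-valued. Let $\Pi_K$ be the Euclidean projection onto $K$. The map $I-\Pi_K$ is the gradient of a convex function, so it is admissible on the whole space. By \eqref{exp} and the projection inequality,
\[
0\le(\zeta-\Pi_K\zeta,\xi-\zeta)_\nu\le-(\zeta-\Pi_K\zeta,\zeta-\Pi_K\zeta)_\nu .
\]
Hence $\zeta=\Pi_K\zeta$. Monotonicity of $B$ and \eqref{exp} now give
\[
(B\circ\xi,Q\xi)_\nu\ge(B\circ\zeta,\xi-\zeta)_\nu\ge0 .
\]

\emph{Step 2: an inequality for sequences.} Let $\xi=\xi_k$ on $[k,k+1)$, with $\xi_k\in K$ and $\sum e^{2\nu k}|\xi_k|^2<\infty$. Its transform is $\hat\xi(\omega)(e^{\nu-i\omega}-1)/\bar s$, where now $\hat\xi(\omega)=\sum_k\xi_ke^{(\nu-i\omega)k}$. Put $f_k=B(\xi_k)$. Folding the frequency axis onto $[-\pi,\pi]$ turns the last inequality into
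\begin{equation}\label{seq}
\int_{-\pi}^\pi S(\omega)\,\hat f(\omega)^*\hat\xi(\omega)\,d\omega\ge0 .
\end{equation}

Let $S_n\in\R$ be the coefficient of $e^{-in\omega}$ in $S$, and fix $n\ne0$. Apply \eqref{seq} with $K=\R$, $B(x)=\max\{x,0\}$, $\xi_0=1$, $\xi_{-n}=-r$ and all other terms zero. We get $S_0-re^{-\nu n}S_n\ge0$ for every $r>0$. Thus $S_n\le0$.

By Fej\'er's theorem at $\omega=0$, $\sum_{n\ne0}|S_n|=S_0-S(0)<S_0$. So $S=S_0(1-Z)$, where $Z$ has nonnegative Fourier coefficients with sum less than $1$. From $-\log(1-Z)=\sum_{j\ge1}Z^j/j$, we see that the $c_n$ with $n\neq0$ are nonnegative and summable. In particular, $P_j\ge0$. Also, the power series $P(z)=\sum P_jz^j$ and $R(z)=\sum R_jz^j$ converge absolutely on $|z|=e^\nu$, and their definition gives
\[
S(\omega)=\gamma\,\overline{R(z)}/P(z),\qquad z=e^{\nu-i\omega},
\]
with a constant $\gamma>0$.

Set $v_k=u$ for $k>N$. Use \eqref{seq} with the pair \eqref{pair} and $\xi_k=\sum_jP_j(v_{k-j}-u)\in K$. Then $\hat\xi/P$ is the transform of $(v_k-u)$. Also, $R\hat f$ is the transform of a sequence whose terms with $k\le N$ are $\ell_k-F(u)$, projected onto the span of $K$. Parseval's identity yields \eqref{hard}.

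\emph{Step 3: the size of $P_0R_0$.} We have $\arg S(\omega)=\sum_{n\ge1}(c_n-c_{-n})\sin n\omega$. Therefore
\begin{equation}\label{pr}
-\ln(P_0R_0)=\sum_{n\ge1}(c_n-c_{-n})e^{-\nu n}=\frac2\pi\int_0^\pi J(\omega)\arg S(\omega)\,d\omega,
\end{equation}
where
\[
J(\omega)=\sum_{n\ge1}e^{-\nu n}\sin n\omega=\frac{\sin\omega}{2\cosh\nu-2\cos\omega}.
\]
Let $0<\omega<\pi$. The denominator is at least $\nu^2+4\sin^2(\omega/2)$. Since $\sin\omega\le\omega$ and $\omega\sin\omega\le4\sin^2(\omega/2)$, we get $0\le J\le\omega/|s|^2\le1/|s|$.

In the series defining $S$, the term $j=0$ equals $(1-Q)/\overline M$. The other terms have total modulus at most $2\sum_{j\ge1}\pi^{-2}(2j-1)^{-2}=1/4$. Hence $S$ is a positive multiple of $(1+\varepsilon)/\overline M$, with $|\varepsilon|\le5|s|/4$. Both $S$ and $M$ have positive real part, and $|\arg(1+\varepsilon)|\le\pi|\varepsilon|$. So
\[
\arg S\ge\beta\arg s-4|s| .
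\]
Moreover,
\[
\arg s\ge\arctan\frac{\sin\omega}{e^\nu-\cos\omega}=\sum_{n\ge1}\frac{e^{-\nu n}\sin n\omega}n .
\]
Inserting these bounds in \eqref{pr}, we obtain
\[
-\ln(P_0R_0)\ge\beta\sum_{n\ge1}\frac{e^{-2\nu n}}n-8\ge\beta\ln\frac1{2\nu}-8 . \qedhere
\]
\end{proof}

Our second main result is the following.

\begin{theorem}\label{th2}
Let $0<\theta<\pi/2$, and assume {\rm(LC)}, {\rm(SC)} and {\rm(UC)}. There is an absolute constant $c$ such that the output of Algorithm \ref{alg2} satisfies
\[
\Gap(\hat v)\le c\,LH^{2/q}\Bigl(\frac{\ln N}N\Bigr)^{1-2\theta/\pi+2/q}.
\]
\end{theorem}

\begin{proof}
Fix $u\in C$. By convexity of $g$ and \eqref{hard},
\[
W\bigl[\ip{F(u)}{\hat v-u}+g(\hat v)-g(u)\bigr]\le\Phi_0(x_0)+\sum_{n=1}^Nw_n\bigl(\ip{\ell_n}{v_n}+g(v_n)\bigr)-\Phi_N(u).
\]
The sequence $\tau_n$ is nondecreasing and $0\le h\le H$. By the definition of $\delta_n$, the sum on the right is at most
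\[
\sum_{n=1}^N\delta_n+\min(\Phi_N+\tau_{N+1}h)-\min\Phi_0\le2H\tau_{N+1}+\Phi_N(u)-\min\Phi_0 .
\]
We have $\sum_{k\le0}w_k=W/N^2$. The choice of $x_0$ and (LC) give $\Phi_0(x_0)-\min\Phi_0\le WLD^2/N^2$. Thus
\begin{equation}\label{gap2}
\Gap(\hat v)\le\frac{2H\tau_{N+1}}W+\frac{LD^2}{N^2}.
\end{equation}

It remains to bound $\tau_{N+1}$. Put $L'=P_0R_0L$, so that $\|\ell_n-\ell'_n\|_*\le L'\|v_n-z_n\|$. Let $\Psi=\Phi_{n-1}+\tau_nh$, and let $y_n$ minimize $\Phi_n+\tau_nh$. By (UC) and the minimality of $z_n$ and $v_n$,
\begin{align*}
\Psi(z_n)&\le\Psi(v_n)-\tau_n\|v_n-z_n\|^q,\\
\Psi(v_n)+w_n\bigl(\ip{\ell'_n}{v_n}+g(v_n)\bigr)&\le\Psi(y_n)+w_n\bigl(\ip{\ell'_n}{y_n}+g(y_n)\bigr)-\tau_n\|y_n-v_n\|^q .
\end{align*}
Put $r=\max\{\|v_n-z_n\|,\|y_n-v_n\|\}\le D$. Adding the two inequalities gives
\begin{equation}\label{del}
\delta_n\le w_n\ip{\ell_n-\ell'_n}{v_n-y_n}-\tau_nr^q\le w_nL'r^2-\tau_nr^q .
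\end{equation}

Let $\varrho=(\nu H)^{1/q}$ and $\tau^*=w_NL'\varrho^{2-q}$. By \eqref{del}, we always have $\delta_n\le w_NL'D^2$. If $\tau_n\ge\tau^*$, the right side of \eqref{del} is nonpositive for $r\ge\varrho$, and so $\delta_n\le w_nL'\varrho^2$. Splitting at the last $n\le N$ with $\tau_n<\tau^*$, we find
\[
H\tau_{N+1}\le H\tau^*+w_NL'D^2+WL'\varrho^2 .
\]
Now $w_N\le2\nu W$ and $\nu\le\nu^{2/q}$. Also $D\le2H^{1/q}$, by (UC) with $t=1/2$. Hence $H\tau_{N+1}\le11WL'\varrho^2$. By \eqref{gap2} and Lemma \ref{disc},
\[
\Gap(\hat v)\le22e^8(2\nu)^\beta L(\nu H)^{2/q}+4LH^{2/q}N^{-2}.
\]
Since $N^{-2}\le\nu^2\le\nu^{\beta+2/q}$, the proof is complete.
\end{proof}

\subsection{The optimality of the two rates}

One family of examples shows that neither exponent can be improved. We allow any deterministic method that learns about $F$ only through its values. The set $C$ is known to the method, and all other computations, including projections, are free.

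\begin{theorem}\label{th3}
Let $0<\theta\le\pi/2$, $L>0$, $N\ge1$ and $m\ge4^{N+1}$. Let $g$ be the indicator function of the unit simplex $C\subset\R^m$, and use the $\ell_1$ norm. Consider a deterministic method that evaluates $F$ at $N$ points of $\R^m$ and returns a point $x\in C$. There is a linear operator $F$, satisfying {\rm(LC)} and {\rm(SC)} on all of $\R^m$, for which
\[
\Gap(x)\ge\frac\theta{36\pi}\cdot\frac L{(N+1)^{1-2\theta/\pi}} .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a triangular matrix.} Put $n=N+1$ and $(1-z)^{-2b}=\sum_{j\ge0}\kappa_jz^j$. Let $A$ be the $n\times n$ upper triangular matrix with $A_{jl}=\kappa_{l-j}$ for $l\ge j$. Its entries lie in $[0,1]$. For $w\in\mathbb C^n$,
\[
w^*Aw=\lim_{\rho\uparrow1}\frac1{2\pi}\int_{-\pi}^\pi(1-\rho e^{i\omega})^{-2b}\Bigl|\sum_jw_je^{-ij\omega}\Bigr|^2d\omega .
\]
The argument of the integrand lies in $[-\theta,\theta]$, so $A$ is $\theta$-sectorial.

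The symmetric part of $A$ has entries $\sigma_{|j-l|}$, where $\sigma_0=1$ and $\sigma_j=\kappa_j/2$ for $j\ge1$. Since $\kappa_j-\kappa_{j+1}=(1-2b)\kappa_j/(j+1)$, the sequence $\sigma_j$ is nonincreasing and convex. Hence, for $|j|\le n$, the sequence $\sigma_{|j|}-\sigma_n$ is a nonnegative combination of the positive definite sequences $(k-|j|)_+$, $1\le k\le n$. It follows that, whenever $\mu\in\R^n$ and $\sum_j\mu_j=1$,
\begin{equation}\label{cap}
\ip{A\mu}\mu\ge\frac{\kappa_n}2=\frac bn\prod_{j=1}^{n-1}\Bigl(1+\frac{2b}j\Bigr)\ge\frac bn\prod_{j=1}^{n-1}\Bigl(1+\frac1j\Bigr)^{2b}=b\,n^{-\beta}.
\end{equation}

\emph{Step 2: the oracle.} Denote the query points by $x_1,\dots,x_N$ and the output by $x_n=x$. We take
\[
F=\tfrac L9\,Y^{\top}AY,
\]
where the rows $y_1,\dots,y_n\in\R^m$ of $Y$ are chosen during the run.

Start with $r_0=(1,\dots,1)$ and $I_0=\{1,\dots,m\}$. Once $x_k$ is known, let $r_k$ be a vertex of the polytope
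\[
\{r\in[-1,1]^m:\ r(i)=0\text{ for }i\notin I_{k-1},\ \ \ip r{x_j}=0\text{ for }j\le k\}.
\]
At most $k$ of its coordinates in $I_{k-1}$ differ from $\pm1$. The polytope is symmetric. So, after a change of sign, the set $I_k=\{i:r_k(i)=1\}\subset I_{k-1}$ has at least $(|I_{k-1}|-k)/2$ elements. By induction, $2^k|I_k|\ge m-(k-1)2^k-1$, and therefore $I_n\ne\emptyset$. Put $y_k=r_{k-1}-r_k$.

For $j>k$, both $r_{j-1}$ and $r_j$ will be orthogonal to $x_k$. Thus $Yx_k$ is supported on the first $k$ coordinates, and so is $AYx_k$. Consequently $F(x_k)$ depends only on $y_1,\dots,y_k$. The oracle can return it at step $k$, and all its answers agree with the final $F$.

\emph{Step 3: the estimates.} The operator $F$ is $\theta$-sectorial because $A$ is. For each $i$, the sequence $r_0(i),r_1(i),\dots$ consists of ones, followed by at most one other number in $[-1,1]$, followed by zeros. So each column of $Y$ has $\ell_1$ norm at most $3$. This gives (LC).

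The coordinates of $\mu=Yx$ sum to $\ip{r_0-r_n}x=1$. Take $i\in I_n$, and let $e_i$ be the corresponding vertex of $C$. Then $Ye_i=0$. With $u=(x+e_i)/2$, we obtain
\[
\Gap(x)\ge\ip{F(u)}{x-u}=\tfrac14\ip{F(x)}x=\tfrac L{36}\ip{A\mu}\mu .
\]
Together with \eqref{cap}, this proves the theorem.
\end{proof}

\begin{remark}
Here $D=2$, so for each fixed $\theta\in(0,\pi/2)$ Theorem \ref{th1} is sharp up to a constant factor. By Remark \ref{rem1}, the example for $\theta=\pi/p$ is $p$-cyclically monotone. For $\theta=\pi/2$ we get $\Gap(x)\ge L/72$, however large $N$ is. Thus monotonicity alone gives no rate in terms of $L$, $D$ and $N$.
\end{remark}

\begin{remark}
Take $m=4^{N+1}$ and any $q\ge2$. The entropy is $1$-strongly convex on the simplex in the $\ell_1$ norm. Therefore $h(x)=2^{q-1}(\ln m+\sum_ix_i\ln x_i)$ satisfies (UC), with $H=2^{q-1}\ln m$. Since $H^{2/q}\le6(N+1)^{2/q}$, Theorem \ref{th3} gives
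\[
\Gap(x)\ge\frac\theta{216\pi}\,LH^{2/q}(N+1)^{-(1-2\theta/\pi+2/q)} .
\]
So, as a bound in terms of $L$, $H$ and $N$, Theorem \ref{th2} is sharp up to its logarithmic factor. We do not claim sharpness for each particular norm.
\end{remark}

\section{Examples}\label{s4}

This section gives problems that satisfy our conditions. We report no numerical experiments.

\begin{example}[Asymmetric equilibria]
Let
\[
F(x)=\nabla f(x)+\sum_iT_i^\top G_i(T_ix),
\]
where $f$ is convex with a Lipschitz gradient and the $T_i$ are arbitrary matrices. Suppose that each $G_i$ is $\gamma_i$-strongly monotone and $\Lambda_i$-Lipschitz in the Euclidean norm, with $\gamma_i/\Lambda_i\ge\cos\theta$. The numerical ranges of its Jacobians lie in $\{\operatorname{Re}z\ge\gamma_i,\ |z|\le\Lambda_i\}$, so $G_i$ is $\theta$-sectorial. Condition (SC) is preserved by sums and by the substitution $G\mapsto T^\top G(T\,\cdot)$. Hence $F$ is $\theta$-sectorial, although it need not be strongly monotone.

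In traffic assignment, $G_i$ may describe the asymmetric delays at the $i$th junction, and $v_n$ is found by computing shortest paths. The exponent in Theorem \ref{th1} is then set by the worst single junction. The rest of the network enters only through $LD^2$.
\end{example}

\begin{example}[Saddle point problems]
Let $\mathcal K(x,y)$ be a $C^2$ convex--concave function, and let $F=(\nabla_x\mathcal K,-\nabla_y\mathcal K)$. By the inequality $2st\le s^2+t^2$, condition (SC) holds if
\[
\ip{\mathcal K_{xy}d'}d^2\le\tan^2\theta\,\ip{\mathcal K_{xx}d}d\,\ip{-\mathcal K_{yy}d'}{d'}
\]
at every point and for all $d,d'$. So any fixed bound on the ratio of coupling to curvature gives a polynomial rate in every norm, even when the curvature degenerates.
\end{example}

\begin{example}[Three geometries]
Let $F$ be Lipschitz and $3$-cyclically monotone, so that $\beta=1/3$. Theorem \ref{th1} gives the rate $N^{-1/3}$ on every set, for instance on the cube with the $\ell_\infty$ norm. On the unit ball of $\ell_q$, $2\le q<\infty$, a multiple of $\|x\|_q^q$ satisfies (UC), and Theorem \ref{th2} gives $(\ln N/N)^{1/3+2/q}$ in every dimension. On the simplex, the entropy gives $O(L\ln m\,(\ln N/N)^{4/3})$. The mirror-prox bound for monotone operators on the simplex is $O(L\ln m/N)$ \cite{Nem04}.
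\end{example}

\section{Conclusions}

For Lipschitz variational inequalities on compact convex sets, a bound $\theta<\pi/2$ on the angle of the Jacobians can replace a potential. In the worst case over dimensions and norms, the best deterministic exponent for the dual gap is $1-2\theta/\pi$. A $q$-uniformly convex function adds $2/q$ to it. Both exponents are attained without knowledge of the Lipschitz constant, the second up to a logarithmic factor.

Our algorithms take $\theta$ as an input and store all past iterates. It remains open whether either requirement can be dropped, and whether the logarithm in Theorem \ref{th2} is needed. Our lower bound concerns deterministic methods in dimension exponential in $N$. We have not determined the optimal rates for randomized methods, or for particular sets such as the cube.

\begin{thebibliography}{99}\small
\bibitem{Asp} E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., 1970.
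\bibitem{Az} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, AISTATS, 2020.
\bibitem{BF} J. Beck, T. Fiala, ``Integer-making'' theorems, Discrete Appl. Math. 3 (1981).
\bibitem{CS} L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian, Comm. Partial Differential Equations 32 (2007).
\bibitem{CLO} Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program. 165 (2017).
\bibitem{Cut} A. Cutkosky, Anytime online-to-batch, optimism and acceleration, ICML, 2019.
\bibitem{dR} S. de Rooij, T. van Erven, P. Gr\"unwald, W. Koolen, Follow the leader if you can, hedge if you must, J. Mach. Learn. Res. 15 (2014).
\bibitem{FW} M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956).
\bibitem{GJL} G. Gidel, T. Jebara, S. Lacoste-Julien, Frank--Wolfe algorithms for saddle point problems, AISTATS, 2017.
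\bibitem{GN} C. Guzm\'an, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015).
\bibitem{Ham} J. H. Hammond, Solving asymmetric variational inequality problems and systems of equations with generalized nonlinear programming algorithms, Ph.D. thesis, MIT, 1984.
\bibitem{HCX} D. V. Hieu, Y. J. Cho, Y.-B. Xiao, Golden ratio algorithms with new stepsize rules for variational inequalities, arXiv:1904.07591 (2019).
\bibitem{Jaggi} M. Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex optimization, ICML, 2013.
\bibitem{JN} A. Juditsky, A. Nemirovski, Solving variational inequalities with monotone operators on domains given by linear minimization oracles, Math. Program. 156 (2016).
\bibitem{LRY} J. Lee, E. K. Ryu, C. Yun, Nesterov acceleration with operator decomposition, arXiv:2604.11105 (2026).
\bibitem{LRP} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016).
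\bibitem{Mal} Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020).
\bibitem{Nem92} A. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992).
\bibitem{Nem04} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004).
\bibitem{NN} A. Nemirovskii, Yu. Nesterov, Optimal methods of smooth convex minimization, USSR Comput. Math. Math. Phys. 25 (1985).
\bibitem{Nes07} Yu. Nesterov, Dual extrapolation and its applications to solving variational inequalities and related problems, Math. Program. 109 (2007).
\bibitem{Nev} O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkh\"auser, 1993.
\bibitem{OP} F. Orabona, D. P\'al, Scale-free online learning, Theoret. Comput. Sci. 716 (2018).
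\bibitem{OTL} H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936 (2026).
\bibitem{STV} S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975 (2026).
\bibitem{Sp} F. Spitzer, A combinatorial lemma and its application to probability theory, Trans. Amer. Math. Soc. 82 (1956).
\bibitem{ZF} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).
\end{thebibliography}

\end{document}
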